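# Testing Monotonicity of a Distribution using Evaluation Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many *evaluation queries* are needed to test whether a distribution is monotone. An evaluation query returns the probability of a chosen point, and no random samples are available. For distributions on $[n]$, Canonne (2015) proved that non-adaptive testers need $\Omega(\log(n)/\epsilon)$ queries, and conjectured the same bound for all testers. We disprove the conjecture. For small $\epsilon$ and every $n\ge1/\epsilon$, the query complexity is
$$\Theta\left(\frac1\epsilon+\Big(\frac{\log n}{\epsilon}\Big)^{2/3}+\frac{\log n}{\log(2+\epsilon^2\log n)}\right).$$

Our algorithm and the matching lower bound extend to the grid $[n]^d$ for every fixed $d$. If samples are also available, then $O(d/\epsilon)$ oracle calls suffice for every $n$, and this is optimal for large $n$. Hence, on the line, cumulative queries give no further speedup for monotonicity. We show that they do give an exponential speedup for testing symmetry, which answers a question of Canonne and Rubinfeld (2014).

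## 1 Introduction

Many estimation methods assume that the underlying distribution has a particular shape. The simplest such assumption is that the probability mass function is monotone, and it is natural to test this before relying on it. With random samples, the cost of the test is polynomial in the domain size. However, a distribution is often accessed by looking up probabilities instead. For instance, a database may report the fraction of records that have a given value, and a probabilistic model may report the likelihood of a given outcome. We call such a lookup an *evaluation query*.

A tester that has only evaluation queries faces two difficulties. First, the mass of a monotone distribution on $[n]$ can be spread over $\log n$ scales, and the tester does not know which scales matter. Second, a distribution can look monotone at every queried point while a single unqueried point carries a large mass. The only evidence of such a point is that the rest of the mass sums to less than one.

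Canonne (2015) gave a tester with $O(\log(n)/\epsilon+1/\epsilon^2)$ queries, which learns the distribution and then verifies the result. He proved lower bounds of $\Omega(\log(n)/\epsilon)$ for non-adaptive testers and $\Omega(\log n/\log\log n)$ for adaptive ones, and conjectured that the former holds in general. We show that learning is unnecessary. A much coarser approximation suffices, both for estimating the missing mass and for simulating random samples.

**Main results:** We determine the number of evaluation queries needed to test monotonicity on $[n]^d$, up to a factor that depends only on $d$ (Theorem 4.1). For the line, with $L=\ln n$ and $n\ge 1/\epsilon$, the bounds are as follows.

| Access | Previous upper bound | This work |
|---|---|---|
| Evaluation, $L\le\epsilon^{-1/2}$ | $O(L/\epsilon+1/\epsilon^2)$ | $\Theta(1/\epsilon)$ |
| Evaluation, $\epsilon^{-1/2}\le L\le\epsilon^{-2}$ | $O(L/\epsilon+1/\epsilon^2)$ | $\Theta((L/\epsilon)^{2/3})$ |
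| Evaluation, $L\ge\epsilon^{-2}$ | $O(L/\epsilon)$ | $\Theta(L/\ln(2+\epsilon^2L))$ |
| Evaluation and samples | $O(L/\epsilon+1/\epsilon^2)$ | $\Theta(1/\epsilon)$ |
| Cumulative queries and samples | $\tilde O(1/\epsilon^4)$ | $\Theta(1/\epsilon)$ |

The conjectured rate $L/\epsilon$ turns out to be the complexity of testing with one-sided error, for $n\ge\epsilon^{-3}$. With evaluation queries and samples, the complexity on $[n]^d$ is $\Theta(d/\epsilon)$ once the grid is large enough (Theorem 6.1).

Canonne and Rubinfeld (2014, Section 1.4) left open whether, given samples, cumulative queries can be more useful than evaluation queries when there is no promise on the input. They named monotonicity as a likely example. The last two rows of the table rule it out. We show that symmetry about an unknown center is an example: at constant $\epsilon$, it takes $O(\log n)$ calls with cumulative queries and $\Omega(n^{1/3})$ without them (Theorem 6.2).

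### Related work

Testing monotonicity from samples was studied by Batu et al. (2004), and optimal rates were obtained by Acharya et al. (2015). Evaluation oracles appear in Batu et al. (2005), Rubinfeld and Servedio (2009) and Canonne and Rubinfeld (2014). The closest work is Canonne (2015), the source of all the previous bounds in the table. Like his adaptive lower bound, ours rests on the difficulty of estimating the sum of a monotone sequence.

With conditional samples, Narayanan (2021) gave a tester on the line that uses $\tilde O(1/\epsilon^4)$ queries, and Chakrabarty et al. (2025) obtained $\tilde\Theta(d/\epsilon^2)$ on the hypercube with subcube conditioning. Chen et al. (2025) combine samples and queries to test sparse Boolean functions on the hypercube. Their edge tester uses $O(d/\epsilon)$ calls, and is an analogue of our upper bound for $n=2$.

Our proofs use several known techniques. The geometric partition is due to Birgé (1987), and Chewi et al. (2022) use a similar envelope for rejection sampling. The exponent $2d/(d+2)$ also governs randomized integration of bounded monotone functions (Novak, 1992; Papageorgiou, 1993). Canonne and Rubinfeld (2014, Remark 3) and Barak and Sabato (2020, Lemma 3.1) use the known total mass to remove the unbounded part of an $\ell_1$ distance, and we use the same identity.

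Our local test combines binary search (Ergün et al., 2000), a reduction to level sets (Berman et al., 2014) and sorting along axes (Dodis et al., 1999). The $\Omega(d/\epsilon)$ bound adapts the communication argument of Blais et al. (2012). A hidden center of reflection also underlies the lower bound for palindromes in Alon et al. (2001).

## 2 Setting and Notations

Let $[n]:=\{1,\dots,n\}$ and $[0]:=\emptyset$. Throughout, $n\ge2$, $L:=\ln n$ and $\epsilon\in(0,1)$. We write $\|f\|$ for the $\ell_1$ norm of $f$, and $a_+:=\max(a,0)$. For a non-zero $f\ge0$, *drawing from $f$* means drawing from the distribution $f/\|f\|$. The notations $O_d,\Omega_d,\Theta_d$ hide factors that depend only on $d$.

A function $f$ on $[n]^d$ is *monotone* if $f(x)\ge f(y)$ whenever $x\le y$ coordinatewise. A distribution $p$ is *$\epsilon$-far* from a property if $\frac12\|p-p'\|>\epsilon$ for every distribution $p'$ with the property. Unless stated otherwise, the property is monotonicity. If $x^j\le y^j$ are disjoint pairs of points, then every monotone $p'$ satisfies
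$$\|p-p'\|\ge\sum_j\big(p(y^j)-p(x^j)\big).\tag{1}$$

A *tester* accepts every distribution with the property, and rejects every $\epsilon$-far distribution, each with probability at least $2/3$. It is *one-sided* if it never rejects a distribution with the property. Testers may be adaptive, and their cost is the worst-case number of oracle calls. There are three types of access.

- **Evaluation access:** a query $x$ returns $p(x)$.
- **Dual access:** evaluation queries and independent samples from $p$.
- **Cumulative dual access**, for $d=1$: samples, and queries that return $\sum_{y\le x}p(y)$. Two such queries simulate an evaluation query.

## 3 Accounting for Unseen Mass

Suppose that we hold explicit functions $0\le\ell\le u$, called a *bracket*, and expect that $\ell\le p\le u$. Define the clipped function
$$h:=\min(u,\max(\ell,p)).$$
A value of $h$ costs one query, and we can draw from $h$ by rejection sampling from $u$. To work with $h$ in place of $p$, we must verify that the two are close.

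A direct search for points with $p(x)>u(x)$ does not work, since all the excess may lie on one point. The next lemma avoids this search. Its cost is quadratic in the ratio between the width of the bracket and $\epsilon$, so brackets much wider than $\epsilon$ are affordable.

**Lemma 3.1.** *Suppose that $\|\ell\|\le1$ and $\|u-\ell\|\le\Delta$. There is a procedure* CERTIFY *that makes $O(\Delta^2/\epsilon^2+1/\epsilon)$ evaluation queries and satisfies the following.*

- *If $\ell\le p\le u$, it passes with probability at least $0.9$. If also $\Delta\le\epsilon/8$, it always passes.*
- *If $\|p-h\|>\epsilon/2$, it fails with probability at least $0.9$.*

*Proof.* We have $|p-h|=p-h+2(h-p)_+$ and $(h-p)_+=(\ell-p)_+$. Since $\|p\|=1$,
$$\|p-h\|=(1-\|h\|)+2\|(\ell-p)_+\|.\tag{2}$$
The procedure checks the two terms separately.

First, draw $m=\lceil160\Delta^2/\epsilon^2\rceil$ points $x^1,\dots,x^m$ from $u-\ell$, and set
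$$\hat M:=\|\ell\|+\frac{\|u-\ell\|}{m}\sum_{j=1}^m\frac{h(x^j)-\ell(x^j)}{u(x^j)-\ell(x^j)}.$$
If $u=\ell$, set $\hat M:=\|\ell\|$. Fail if $\hat M<1-\epsilon/8$. Each ratio lies in $[0,1]$, so $\hat M$ has mean $\|h\|$ and variance at most $\Delta^2/(4m)$. By Chebyshev's inequality, $|\hat M-\|h\||\le\epsilon/8$ with probability at least $0.9$.

Second, if $\ell\ne0$, draw $\lceil24/\epsilon\rceil$ points from $\ell$. Fail if one of them has $p(x)<\ell(x)$.

If $\ell\le p\le u$, then $\|h\|=1$ and the second check cannot fail. Moreover, $\hat M\ge\|\ell\|\ge1-\Delta$. This proves the first claim.

If $\|p-h\|>\epsilon/2$, then by Eq. (2), either $\|h\|<1-\epsilon/4$ or $\|(\ell-p)_+\|>\epsilon/8$. In the first case, the first check fails with probability at least $0.9$. In the second case, each draw from $\ell$ has $p(x)<\ell(x)$ with probability at least $\epsilon/8$, since $\|\ell\|\le1$. The second check then fails with probability at least $1-e^{-3}>0.9$. ∎

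## 4 Main result: the BCP algorithm

The BCP (Bracket, Certify, Probe) algorithm is listed in Alg. 1. Its parameter $\rho>1$ trades the cost of building a bracket against the cost of certifying it.

Let $a_1:=1$ and $a_{j+1}:=\lceil\rho a_j\rceil$. The non-empty sets $[a_j,a_{j+1})\cap[n]$ are called *blocks*. For $z\in[n]$, let $z^-$ and $z^+$ be the smallest and largest elements of its block. For $x\in[n]^d$, define $x^-$ and $x^+$ coordinatewise.

> **Algorithm 1: BCP**
>
> **Input:** evaluation access to $p$; $\epsilon$; $\rho>1$.
>
> 1. Set $\Delta\leftarrow2(\rho^d-1)$ and $T\leftarrow\lceil288d(1+\Delta)/\epsilon\rceil$.
> 2. Query all points of the form $x^-$ or $x^+$. Set $u(x):=p(x^-)$ and $\ell(x):=p(x^+)$.
> 3. Reject unless $\ell\le u$, $\|\ell\|\le1$ and $\|u-\ell\|\le\Delta$.
> 4. Run CERTIFY, and reject if it fails.
> 5. Repeat $T$ times: draw $x$ from $u$, and with probability $h(x)/u(x)$ run PROBE$(h,x)$. Reject if a probe rejects. Stop and accept if this step is about to exceed $40T$ queries.
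> 6. Accept.

CERTIFY always fails if $u=0$, so step 5 is well defined.

The procedure PROBE, listed in Alg. 2, uses its input point to choose a scale and a threshold. It then starts a binary search for the place where the function crosses this threshold. The search is abandoned as soon as it moves away from a random target, which makes its expected cost constant.

> **Algorithm 2: PROBE$(f,x)$**
>
> 1. Draw $i$ uniformly from $[d]$, $t$ uniformly from $[0,f(x))$, and $y$ uniformly from $[4x_i]$.
> 2. Let $g(z)$ be the value of $f$ at $x$ with coordinate $i$ replaced by $z$. For $z>n$, let $g(z):=0$.
> 3. Set $\mathrm{lo}\leftarrow0$ and $\mathrm{hi}\leftarrow4x_i+1$.
> 4. While $\mathrm{lo}<y<\mathrm{hi}$, take the *pivot* $z\leftarrow\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. If $g(z)>t$, set $\mathrm{lo}\leftarrow z$. Otherwise, set $\mathrm{hi}\leftarrow z$.
> 5. Reject if there are $z<z'$ among $x_i$, $y$ and the pivots such that $g(z)<g(z')$.

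To state the guarantees, let $\tau:=\epsilon^2L^d$ and define
$$\Phi:=\begin{cases}(L/\epsilon)^{2d/(d+2)}&\tau\le1,\\[2pt] \big(L/\ln(2+\tau)\big)^d&\tau>1,\end{cases}\qquad\quad \rho^*:=\begin{cases}1+\tau^{1/(d+2)}&\tau\le1,\\[2pt] (2+\tau)^{1/(4d)}&\tau>1.\end{cases}$$

**Theorem 4.1.** *For every $d\ge1$ there is $\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$.*

- *BCP with $\rho=\rho^*$ tests monotonicity on $[n]^d$ using $O_d(1/\epsilon+\Phi)$ evaluation queries.*
- *Every tester with evaluation access needs $\Omega_d(1/\epsilon+\Phi)$ queries.*
- *If $n\ge\epsilon^{-3}$, the optimal cost of a one-sided tester with evaluation access is $\Theta_d((L/\epsilon)^d)$.*

*For $d=1$, the first two claims hold for all $n\ge1/\epsilon$.*

For $d=1$, the quantity $1/\epsilon+\Phi$ is within a constant factor of the expression in the abstract. For fixed $\epsilon$ it is $\Theta(\log n/\log\log n)$. For $\epsilon^{-1/2}\le L\le\epsilon^{-2}$, it is the $2/3$ power of the conjectured bound.

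## 5 Analysis

We first show that a monotone distribution passes step 3 of BCP.

**Lemma 5.1.** *Step 2 of BCP makes at most $2(1+L/\ln\rho)^d$ queries. If $p$ is monotone, then $\ell\le p\le u$ and $\|u-\ell\|\le2(\rho^d-1)$.*

*Proof.* Since $a_j\ge\rho^{j-1}$, there are at most $1+L/\ln\rho$ blocks, which gives the query bound. The inequalities $\ell\le p\le u$ follow from $x^-\le x\le x^+$.

Let $\gamma:=\rho-1$, and note that $z^+<\rho z^-$ for all $z$. We claim that every monotone $g\ge0$ on $[n]$ satisfies
$$\sum_zg(z^-)\le\rho\|g\|,\qquad\sum_zg(z^+)\ge(1-\gamma)_+\|g\|.\tag{3}$$
Such a $g$ is a non-negative combination of indicators of prefixes, so it suffices to consider the indicator of $[a]$. The first sum is then $a^+\le\rho a$. If $a=a^+$, the second sum is $a$. Otherwise it is $a^--1$, and $a+1\le a^+<\rho a^-$ gives $a-(a^--1)<\gamma a^-\le\gamma a$. This proves Eq. (3).

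Rounding one coordinate to the start or to the end of its block preserves monotonicity. Hence Eq. (3) can be applied to each coordinate in turn. This gives $\|u\|\le\rho^d$ and $\|\ell\|\ge(1-\gamma)_+^d\ge1-d\gamma$. Therefore, $\|u-\ell\|\le\rho^d-1+d\gamma\le2(\rho^d-1)$. ∎

Next, we analyze a single probe. Neither its expected cost nor the bound on its rejection probability depends on $n$.

**Lemma 5.2.** *Let $f\ge0$ be a non-zero function on $[n]^d$. For every $x$ with $f(x)>0$,* PROBE$(f,x)$ *evaluates $f$ at most $4$ times in expectation, including at $x$. It never rejects a monotone $f$. If $f/\|f\|$ is $\eta$-far and $x$ is drawn from $f$, it rejects with probability at least $\eta/(24d)$.*

*Proof.* A rejection exhibits a violation of monotonicity, so a monotone $f$ is never rejected.

Given $x,i,t$, consider the *full search*, which ignores $y$ and runs until $\mathrm{hi}=\mathrm{lo}+1$. Each step at least halves the number of integers strictly between $\mathrm{lo}$ and $\mathrm{hi}$. The probe follows the full search, and performs step $k+1$ only if $y$ is one of these integers after $k$ steps. This has probability at most $2^{-k}$. Thus there are at most two pivots in expectation, in addition to $x_i$ and $y$.

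To bound the rejection probability, fix a direction $i$, a line in this direction, and a threshold $t$. Let $g$ be the restriction of $f$ to the line. Let $A:=\{z:g(z)>t\}$ and $s:=|A|$. For $a\in A$, let $r(a)$ be the probability over $y$ of rejecting when $x_i=a$. Let $R:=\sum_{a\in A}r(a)$.

**Claim 1:** $R\ge|A\triangle[s]|/48$.

**Proof of Claim 1:** We may assume $s\ge1$. Define $\delta_m:=\min_{b\ge0}|(A\cap[m])\triangle[b]|$. Taking $b=0$ shows that $\delta_m\le s$. Intersecting both sets with a shorter prefix shows that $\delta_m$ is non-decreasing in $m$.

Fix $a\in A$, and let $b\le4a$ be the final value of $\mathrm{lo}$ in the full search. If $y\in[b]\setminus A$, the probe stops with $y\le\mathrm{lo}$. Then $\mathrm{lo}$ is a pivot in $A$, so $y<\mathrm{lo}$ and $g(y)\le t<g(\mathrm{lo})$. If $y\in A\setminus[b]$, the probe stops with $\mathrm{hi}\le y$. Then $\mathrm{hi}$ is a pivot outside $A$, so $\mathrm{hi}<y$ and $g(\mathrm{hi})\le t<g(y)$. In both cases the probe rejects. It also rejects if $y\in[a]\setminus A$, by comparing $y$ with $a$. Therefore,
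$$r(a)\ge\frac{\max(\delta_{4a},\,a-s)}{4a}.$$

For $a>2s$, this gives $r(a)\ge1/8\ge\delta_{2s}/(8s)$. For $s/2\le a\le2s$, it gives $r(a)\ge\delta_{2s}/(8s)$. At least $s/2$ elements of $A$ satisfy $a\ge s/2$. It follows that
$$R\ge\delta_{2s}/16\qquad\text{and}\qquad R\ge|A\setminus[2s]|/8.$$
Let $b'$ attain $\delta_{2s}$. Then $|A\triangle[b']|\le\delta_{2s}+|A\setminus[2s]|\le24R$. Since $|b'-s|\le|A\triangle[b']|$, we get $|A\triangle[s]|\le48R$. This proves Claim 1.

Let $S_if$ be obtained by sorting the values of $f$ on each line in direction $i$ into non-increasing order. On a given line, this replaces each level set $A$ by $[|A|]$. Let $f^*:=S_1S_2\cdots S_df$.

**Claim 2:** $f^*$ is monotone, $\|f^*\|=\|f\|$, and $\|f-f^*\|\le\sum_i\|f-S_if\|$.

**Proof of Claim 2:** Sorting preserves the norm. If one line dominates a parallel line pointwise, it still does so after both are sorted. Hence $S_i$ preserves monotonicity in every other direction, and $f^*$ is monotone.

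For two non-negative functions on a line, with level sets $A_t$ and $A'_t$, the $\ell_1$ distance is $\int_0^\infty|A_t\triangle A'_t|\,dt$. After sorting it is $\int_0^\infty\big||A_t|-|A'_t|\big|\,dt$, which is no larger. Thus each $S_i$ is an $\ell_1$ contraction, and
$$\|f-f^*\|\le\sum_i\|S_1\cdots S_{i-1}f-S_1\cdots S_{i-1}S_if\|\le\sum_i\|f-S_if\|.$$
This proves Claim 2.

When $x$ is drawn from $f$, the pair $(x,t)$ has constant density $1/\|f\|$ on $\{(x,t):0\le t<f(x)\}$. Integrate Claim 1 over $t$, sum over lines, and average over $i$. The rejection probability is at least
$$\frac1d\sum_i\frac{\|f-S_if\|}{48\|f\|}\ge\frac{\|f-f^*\|}{48d\|f\|}\ge\frac{\eta}{24d}.$$
The last inequality holds because $f^*/\|f\|$ is a monotone distribution. ∎

The lower bounds are given by the next two lemmas, which are proved in Appendix A.

**Lemma 5.3.** *For $\epsilon\le1/8$ and $n\ge1/\epsilon$, testing monotonicity on $[n]^d$ needs $\Omega(1/\epsilon)$ calls under each type of access.*

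**Lemma 5.4.** *For $\epsilon\le\epsilon_0(d)$ and $n\ge\epsilon^{-2}$, a tester with evaluation access needs $\Omega_d(\Phi)$ queries. If $n\ge\epsilon^{-3}$ and the tester is one-sided, it needs $\Omega_d((L/\epsilon)^d)$ queries.*

We can now prove the main theorem.

*Proof of Theorem 4.1.* We first show that BCP is a tester for every $\rho>1$. If $p$ is monotone, then by Lemma 5.1 it passes step 3, and $h=p$. It passes step 4 with probability at least $0.9$, and no probe rejects.

Suppose that $p$ is $\epsilon$-far and passes step 3. If $\|p-h\|>\epsilon/2$, then step 4 rejects with probability at least $0.9$. Otherwise, $|1-\|h\||\le\epsilon/2$. Thus $\|h\|\ge1/2$ and $\big\|p-h/\|h\|\big\|\le\epsilon$, so $h/\|h\|$ is $\epsilon/2$-far.

In this case, each round of step 5 runs a probe with probability $\|h\|/\|u\|\ge1/(2(1+\Delta))$. Conditioned on that, $x$ is drawn from $h$. By Lemma 5.2, the round rejects with probability at least $\epsilon/(96d(1+\Delta))$. Ignoring the cutoff, some round rejects with probability at least $1-e^{-3}$. The rounds use at most $4T$ queries in expectation, so the cutoff is reached with probability at most $0.1$. Hence BCP rejects with probability more than $2/3$.

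Since $\Delta/\epsilon\le1+\Delta^2/\epsilon^2$, the number of queries is
$$O_d\big((L/\ln\rho)^d+\Delta^2/\epsilon^2+1/\epsilon\big).\tag{4}$$
Set $\rho=\rho^*$. If $\tau\le1$, let $\gamma:=\tau^{1/(d+2)}\le1$. Then $\ln\rho\ge\gamma/2$, $\Delta=O_d(\gamma)$, and $(L/\gamma)^d=\gamma^2/\epsilon^2=\Phi$. If $\tau>1$, then $(L/\ln\rho)^d=(4d)^d\Phi$, and
$$\frac{\Delta^2}{\epsilon^2}\le\frac{4\sqrt{2+\tau}}{\tau}L^d\le\frac{12L^d}{\sqrt{2+\tau}}=O_d(\Phi).$$
This proves the first claim, for all $n$.

The second claim follows from Lemmas 5.3 and 5.4. For $d=1$ and $1/\epsilon\le n\le\epsilon^{-2}$, we have $\Phi=O(1/\epsilon)$, so Lemma 5.3 suffices.

For the third claim, choose $\rho$ so that $\Delta=\epsilon/8$. By Lemma 3.1, BCP is then one-sided, and Eq. (4) is $O_d((L/\epsilon)^d)$. Lemma 5.4 gives the matching lower bound. ∎

## 6 Stronger Oracles

When samples are available, the bracket is unnecessary and the dependence on $n$ disappears.

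**Theorem 6.1.** *For all $n,d,\epsilon$, monotonicity on $[n]^d$ has a one-sided tester with dual access and cost $O(d/\epsilon)$. For $\epsilon\le1/200$, every tester with dual access has cost $\Omega(d/\epsilon)$ in each of the following cases:*

- *$d\le5$ and $n\ge1/\epsilon$;*
- *$d\ge6$ and $(1+\lfloor\log_2n\rfloor/2)^{\lfloor d/2\rfloor}\ge1/\epsilon$.*

The hidden constants are absolute. The lower bound applies to every $d$ once $n$ is large enough, and to every $n\ge2$ once $d\ge4\log_2(1/\epsilon)+1$.

*Proof.* Draw $T=\lceil72d/\epsilon\rceil$ samples and run PROBE$(p,x)$ on each. Reject if a probe rejects within the first $40T$ evaluation queries, and accept otherwise. By Lemma 5.2, a monotone $p$ is always accepted, and an $\epsilon$-far $p$ is rejected with probability at least $1-e^{-3}-0.1$. The first case of the lower bound is Lemma 5.3. The second is proved in Appendix B. ∎

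By Theorem 6.1 and Lemma 5.3, monotonicity on the line costs $\Theta(1/\epsilon)$ under both dual and cumulative dual access. Another classical shape constraint does separate the two. Call a distribution on $[n]$, extended by zero to $\mathbb Z$, *symmetric* if there is an integer $e$ such that $p(x)=p(e-x)$ for all $x$.

**Theorem 6.2.** *Symmetry can be tested with $O(\log n+1/\epsilon)$ calls under cumulative dual access. For $\epsilon=1/5$, it needs $\Omega(n^{1/3})$ calls under dual access.*

The proof is provided in Appendix C.

## 7 Conclusions

We determined the cost of testing monotonicity with evaluation queries in every fixed dimension. It is smaller than was conjectured, because a coarse bracket can be certified by estimating its missing mass. Samples remove the dependence on the side length of the grid. On the line, cumulative queries add nothing further for monotonicity, but help exponentially for symmetry. Our bounds for evaluation access do not give the optimal dependence on a growing $d$, and all our results assume exact oracle answers. Both extensions remain open.

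## A Limitations of evaluation queries

*Proof of Lemma 5.3.* The argument is a variant of the uniformity lower bound of Canonne and Rubinfeld (2014). Let $k:=\lfloor1/(4\epsilon)\rfloor$, and let $p$ be uniform on $[2k]\times\{1\}^{d-1}$. For $j\in[k]$, obtain $p_j$ by moving the mass at first coordinate $2j-1$ to first coordinate $2j$. By Eq. (1), $p_j$ has $\ell_1$ distance at least $1/k\ge4\epsilon$ from every monotone distribution.

Draw $j$ uniformly. The runs on $p$ and on $p_j$ can be coupled to agree until a sample or a query falls on one of the two modified points. In the run on $p$, each call does so with probability at most $1/k$. Hence at least $k/3$ calls are needed. ∎

*Proof of Lemma 5.4.* We construct a family of monotone functions whose total mass is hard to estimate. Let $\gamma>0$, $\rho:=1+\gamma$ and a positive integer $K$ satisfy
$$K^2\rho^K\le n/4.\tag{5}$$
Starting from the point $1$, place $K$ consecutive intervals with lengths $s_1:=1$ and $s_{j+1}:=\lceil\rho s_j\rceil$. By induction, $s_j\le j\rho^{j-1}$, so the intervals lie in $[1,n/4]$. A *cell* is a product of $d$ such intervals. There are $B:=K^d$ cells.

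Fix integers $1\le D\le H\le B$. For a set $W$ of cells, define
$$f_W(x):=\frac{1+\gamma\,\mathbf 1[C\in W]}{(B+\gamma H)\,|C|}\quad\text{for $x$ in the cell $C$},$$
and let $f_W:=0$ outside the cells. Moving to the next cell in any direction multiplies $|C|$ by at least $\rho$, and the numerator by at most $\rho$. Thus $f_W$ is monotone for every $W$. Its mass is $(B+\gamma|W|)/(B+\gamma H)$.

A *yes-instance* is $f_W$ for a uniformly random $W$ of size $H$. It is a monotone distribution.

A *no-instance* is $f_W$ for a uniformly random $W$ of size $H-D$, with the missing mass $\mu:=\gamma D/(B+\gamma H)$ placed at one point $z$. This point is drawn uniformly and independently from $\{z:z_1>n/2\}$. The point preceding $z$ in direction $1$ has mass zero. By Eq. (1), a no-instance is therefore $\epsilon$-far if $\mu>2\epsilon$.

Consider a tester with $q$ queries. It can also be run with the oracle $f_W$ when $\|f_W\|<1$, stopping after at most $q$ queries. There are at least $n^d/2\ge B$ choices of $z$. Hence its runs on a no-instance and on the underlying $f_W$ differ with probability at most $q/B$.

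**Claim:** Suppose that Eq. (5) holds, and that
$$B\ge2+\gamma,\qquad 200\epsilon^2B(2+\gamma)\le\gamma^2.\tag{6}$$
Then $q>B/100$.

**Proof of the Claim:** Set $H:=\lfloor B/(2+\gamma)\rfloor$ and $D:=\lceil5\epsilon B/\gamma\rceil$. Then $1\le H\le B/2$ and $H\ge B/(2(2+\gamma))$. If $D>1$, then $D\le10\epsilon B/\gamma$, and Eq. (6) gives $D^2\le B/(2(2+\gamma))$. Thus $D^2\le H$ in all cases. Since $\gamma H\le B$, we have $\mu\ge5\epsilon/2$.

A query to $f_W$ can be answered by revealing whether one cell belongs to $W$. Suppose that $q\le B/100$. By Lemma D.1, the acceptance probabilities on the two types of instances differ by at most
$$2\sqrt{q/B}+2q/B+q/B\le0.23<1/3.$$
This is a contradiction, which proves the Claim.

It remains to choose $\gamma$ and $K$. Taking $\epsilon_0$ small makes $n\ge\epsilon^{-2}$ as large as needed. It also ensures that $K\ge4$ in each case below, so rounding down loses at most a factor of $2$.

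*The case $\tau\le1$.* Let $\gamma:=\tau^{1/(d+2)}\le1$ and $K:=\lfloor L/(600\gamma)\rfloor$. Then $\rho^K\le n^{1/600}$ and
$$K\le L/\gamma=(L/\epsilon)^{2/(d+2)}\le(L\sqrt n)^{2/3}.$$
These imply Eq. (5) for large $n$. Also, $B\ge4$ and $\epsilon^2B\le\tau/(600\gamma^d)=\gamma^2/600$, which imply Eq. (6). Finally, $B=\Omega_d((L/\gamma)^d)=\Omega_d(\Phi)$.

*The case $\tau>1$.* Let $K:=\lfloor L/(600\ln(2+\tau))\rfloor$ and $\gamma:=\max(1,600\epsilon^2B)$. Here $K$ is large because $\tau\le L^d$. Since $B\le L^d/600$, we have $\gamma\le\tau$. Thus $\rho^K\le n^{1/600}$ and $K\le L$, which imply Eq. (5). Since $\gamma\ge1$,
$$200\epsilon^2B(2+\gamma)\le600\epsilon^2B\gamma\le\gamma^2.$$
For $600\epsilon^2\le1/2$, we also have $2+\gamma\le\max(3,2+B/2)\le B$. So Eq. (6) holds, and again $B=\Omega_d(\Phi)$.

*One-sided testers.* Let $n\ge\epsilon^{-3}$, $\gamma:=20\epsilon\le1$, $K:=\lfloor L/(600\gamma)\rfloor$ and $D=H:=\lfloor B/2\rfloor$. Eq. (5) holds because $K\le Ln^{1/3}$ and $\rho^K\le n^{1/600}$. Since $H\ge B/3$, we have $\mu\ge\gamma/6>2\epsilon$.

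Suppose that $q\le B/2$. Every run on $f_\emptyset$ leaves at least $H$ cells unqueried, so its transcript has the same probability under some yes-instance. A one-sided tester must therefore accept $f_\emptyset$ with probability one. It then rejects a random no-instance with probability at most $q/B\le1/2$, a contradiction. Hence $q>B/2=\Omega_d((L/\epsilon)^d)$. ∎

## B Limitations of dual access

We prove the second case of the lower bound in Theorem 6.1. We use the following result of Kalyanasundaram and Schnitger (1992) and Razborov (1992). If two parties hold subsets of an $N$-element set, then any public-coin protocol that decides whether the subsets are disjoint, with error probability at most $0.4$, communicates $\Omega(N)$ bits in the worst case.

**The base measure.** Let $k:=\lfloor d/2\rfloor$, $r:=\lfloor d/6\rfloor$ and $J:=\lfloor\log_2n\rfloor$. All functions below are supported on the downward closed set $[2^J]^k\times\{1,2\}^{3r}\times\{1\}^{d-k-3r}$. Write its points as $(y,v)$, with $y\in[2^J]^k$ and $v\in\{0,1\}^{3r}$. Define
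$$b(y,v):=(2/3)^{\sum_jv_j}\prod_{i=1}^k2^{-\lceil\log_2y_i\rceil},\qquad\pi:=b/\|b\|.$$
Under $\pi$, the bits of $v$ are independent Bernoulli$(2/5)$ variables, and are independent of $y$.

Call $(\lceil\log_2y_i\rceil)_{i\in[k]}$ the *type* of $y$. In one coordinate, type $0$ has weight $1$, and each of the other $J$ types has weight $1/2$. Hence every type has probability at most $(1+J/2)^{-k}\le\epsilon$. We can therefore greedily partition the types into $G:=\lfloor1/(81\epsilon)\rfloor$ groups, each of probability more than $80\epsilon$.

**The reduction.** Alice holds $X_1,\dots,X_G\subseteq[r]$ and Bob holds $Y_1,\dots,Y_G\subseteq[r]$. Deciding whether $X_g\cap Y_g=\emptyset$ for all $g$ is the disjointness problem with $N=Gr=\Omega(d/\epsilon)$. Define
$$X'_g:=X_g\cup\{r+j:j\in[r]\setminus X_g\},\qquad Y'_g:=Y_g\cup\{2r+j:j\in[r]\setminus Y_g\}.$$
These sets have size $r$, and $X'_g\cap Y'_g=X_g\cap Y_g$.

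If the type of $y$ is in group $g$, let $\alpha(y,v),\beta(y,v)\in\{0,1\}$ be the parities of $v$ on $X'_g$ and on $Y'_g$. Set
$$w:=(2+\alpha+\beta)\,b,\qquad p:=w/\|w\|.$$
We have $\|w\|\le4\|b\|$. Since all the sets $X'_g,Y'_g$ have size $r$, the value $\|w\|$ does not depend on the inputs.

**Disjoint inputs.** Increasing a coordinate of $y$ by one either leaves $w$ unchanged, or halves $b$ while at most doubling $2+\alpha+\beta$. Changing a bit of $v$ from $0$ to $1$ multiplies $b$ by $2/3$. It changes at most one of $\alpha,\beta$, so it multiplies $2+\alpha+\beta$ by at most $3/2$. Thus $p$ is monotone.

**Intersecting inputs.** Suppose that $j\in X_g\cap Y_g$. Let $E$ be the set of points in group $g$ with $v_j=0$ and $\alpha=\beta=0$. Conditioned on the group and on $v_j=0$,
$$\Pr[\alpha=\beta=0]=\tfrac14\,\mathbb E\big[1+(-1)^\alpha+(-1)^\beta+(-1)^{\alpha+\beta}\big]\ge\tfrac14,$$
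because each term has an expectation that is a power of $1/5$. Hence $\pi(E)>80\epsilon\cdot\frac35\cdot\frac14=12\epsilon$.

For $x\in E$, changing $v_j$ to $1$ increases $w$ from $2b(x)$ to $\frac83b(x)$. These pairs are disjoint. By Eq. (1), every monotone distribution is at $\ell_1$ distance more than $\frac23\cdot12\epsilon/4=2\epsilon$ from $p$. Thus $p$ is $\epsilon$-far.

**The simulation.** The parties run a tester of cost $q$ using public coins. They answer an evaluation query by exchanging the bits $\alpha$ and $\beta$. To produce a sample, they publicly draw a point from $\pi$, exchange its two bits, and keep it with probability $(2+\alpha+\beta)/4\ge1/2$. They repeat this until a point is kept.

Each call costs at most $4$ bits in expectation. Stopping after $400q$ bits adds at most $0.01$ to the error probability. Therefore, $q=\Omega(N)=\Omega(d/\epsilon)$. ∎

## C Proof of Theorem 6.2

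**The upper bound.** Use binary search on the cumulative function to find the smallest and the largest points of the support, and let $e$ be their sum. Draw $\lceil1/\epsilon\rceil$ samples, and reject if one of them has $p(x)\ne p(e-x)$.

If $p$ is symmetric, its reflection must exchange the two extreme points, so $p$ is accepted. In general, $p'(x):=(p(x)+p(e-x))/2$ is a symmetric distribution on $[n]$, and
$$\|p-p'\|=\sum_x\big(p(x)-p(e-x)\big)_+\le\Pr_{x\sim p}[p(x)\ne p(e-x)].$$
Thus an $\epsilon$-far distribution is rejected with probability at least $1-\exp(-2)$.

**The lower bound.** Let $n$ be large, $m:=\lfloor n/3\rfloor$ and $s:=\lceil m^{2/3}\rceil$. Draw a center $c$ uniformly from $\{m+1,\dots,2m\}$. Independently, draw $U_1,\dots,U_s,U'_1,\dots,U'_s$ uniformly from $\{-m,\dots,m\}$.

An instance consists of $2s$ atoms of mass $1/(2s)$ each, arranged in $s$ couples. The masses of coinciding atoms add. In a yes-instance, couple $j$ is $(c+U_j,c-U_j)$, so the distribution is symmetric. In a no-instance, couple $j$ is $(c+U_j,c+U'_j)$.

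**Claim 1:** With probability $1-o(1)$, a no-instance is $1/5$-far from symmetric.

**Proof of Claim 1:** Condition on $c$, so that the atom locations $V_1,\dots,V_{2s}$ are independent. Fix $e\in\{2,\dots,2n\}$. Call $i$ *matched* if $V_i+V_j=e$ for some $j$.

Given $V_1,\dots,V_{i-1}$, the probability of a match with some $j\le i$ is at most $2s/(2m+1)\le1/8$. The number of such $i$ is therefore stochastically dominated by a Binomial$(2s,1/8)$ variable. By Hoeffding's inequality, it exceeds $s/2$ with probability at most $\exp(-s/16)$. The same holds for matches with $j\ge i$. Thus, with probability at least $1-4n\exp(-s/16)$, at most $s$ atoms are matched for every $e$.

The locations $x$ of unmatched atoms then carry mass at least $1/2$, and satisfy $p(e-x)=0$. The pairs $\{x,e-x\}$ are disjoint, and each contributes at least $p(x)$ to $\|p-p'\|$ if $p'$ is invariant under $x\mapsto e-x$. Hence $\frac12\|p-p'\|\ge1/4$. This proves Claim 1.

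Consider a tester of cost $q\le m^{1/3}/100$. Fix its coins, and let it draw $q$ samples before making at most $q$ queries. In the *ideal experiment*, $c$ is drawn as above, and the samples $x_1,\dots,x_q$ are independent and uniform on $\{c-m,\dots,c+m\}$. A query returns $1/(2s)$ at a sampled point and $0$ elsewhere.

**Claim 2:** For both types of instances, the transcript is within total variation distance $0.05$ of the ideal transcript.

**Proof of Claim 2:** Two samples come from the same couple with probability at most $q^2/s$. Condition on any choice of sampled atoms from distinct couples. Then $(c,x_1,\dots,x_q)$ is distributed as in the ideal experiment.

Let $Z$ consist of the samples and the points that the tester queries when given the ideal answers. The set $Z$ is a function of the samples, and $|Z|\le2q$. The true answers equal the ideal ones unless one of the following three events occurs.

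1. Two samples coincide. This has probability at most $q^2/m$.
2. An unsampled atom lies in $Z$, excluding partners of sampled atoms in a yes-instance. Given $c$ and the samples, each such atom is uniform on $2m+1$ points. So this has probability at most $2sq/m$.
3. In a yes-instance, $2c-x_i\in Z$ for some $i$.

The third event places $c$ in a list of at most $2q^2$ values determined by the samples. There are at most $3mq(2m+1)^{q-1}$ possible sample sequences, as seen by first choosing the index and the value of the minimum. Each pair of a center and a sequence has probability at most $m^{-1}(2m+1)^{-q}$. Hence any fixed function of the samples equals $c$ with probability at most $3q/(2m+1)\le2q/m$. The third event thus has probability at most $4q^3/m$.

In total, the distance is at most $q^2/s+q^2/m+2sq/m+4q^3/m\le0.05$. This proves Claim 2.

By Claim 2, the acceptance probabilities on the two types of instances differ by at most $0.1$. By Claim 1, a tester requires a difference of $1/3-o(1)$. Hence its cost is $\Omega(n^{1/3})$. ∎

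## D An auxiliary lemma

The following is a standard bound for approximate counting. We include a proof with explicit constants.

**Lemma D.1.** *Let $B,H,D$ be positive integers with $D^2\le H\le B/2$, and let $q\le B/4$. Suppose that an algorithm adaptively reads at most $q$ entries of a uniformly random binary string of length $B$ with a prescribed number of ones. Its acceptance probabilities for $H-D$ ones and for $H$ ones differ by at most $2\sqrt{q/B}+2q/B$.*

*Proof.* We may assume that the algorithm is deterministic and reads exactly $q$ distinct entries. By symmetry, the answers are distributed as $q$ draws without replacement. Let $P$ and $P'$ be their laws for $H-D$ ones and for $H$ ones, respectively.

Stop the answer sequence once it contains at least $H/2$ ones. Under $P$, Markov's inequality shows that this happens with probability at most $2q/B$.

Consider a history of $t<q$ answers that contains $k<H/2$ ones and has positive probability under $P$. The next answer is one with probability $a=(H-D-k)/(B-t)$ under $P$, and with probability $b=(H-k)/(B-t)\le2/3$ under $P'$. The KL divergence between these two Bernoulli laws is at most
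$$\frac{(a-b)^2}{b(1-b)}\le\frac{3D^2}{(B-t)(H-k)}\le\frac{8D^2}{BH}\le\frac8B.$$
By the chain rule and Pinsker's inequality, the laws of the stopped sequences are within total variation distance $2\sqrt{q/B}$. Hence, for every event $E$,
$$P(E)-P'(E)\le P(E,\text{ not stopped})-P'(E,\text{ not stopped})+P(\text{stopped})\le2\sqrt{q/B}+2q/B.$$
Applying this to acceptance and to rejection proves the lemma. ∎
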